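# On comparison of experts who forecast ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two experts forecast a binary sequence, one forecast per outcome, according to a fixed schedule that may require a forecast several periods before its outcome. Finitely many forecasts are issued at each date, and forecasts lie strictly between 0 and 1. We ask on which schedules a non-counterfactual test can compare the experts without error.

An error-free and reasonable test, in the sense of Kavaler and Smorodinsky, exists if and only if all but finitely many forecasts are one step ahead. We therefore ask only that the test find the correct expert whenever the two forecast sequences are fixed in advance and can be told apart with certainty. An error-free test of this kind exists if and only if the number of issue dates with unresolved forecasts is bounded. If forecasts are confined to $[\delta,1-\delta]$, it exists if and only if the binary nesting depth of the forecast windows is bounded. In both cases the test is explicit.

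*Keywords:* forecasting; testing; forecast horizon. *JEL:* C12, C53, D83.

## 1. Introduction

Kavaler and Smorodinsky (2019), henceforth KS, showed that two natural properties essentially determine how to compare two experts. The resulting *derivative test* names an expert when the likelihood ratio in his favor tends to infinity. In their model each forecast is resolved before the next is issued, so each expert's forecasts determine a probability measure.

In practice forecasts overlap. Wednesday's weather is forecast on Monday, before Tuesday's is known. Such forecasts do not say how Tuesday and Wednesday are correlated, and an expert is correct under many different laws. We ask which forecasting schedules still permit a comparison. Three properties are involved.

**Error-free** - Under no law for which an expert is correct does the test name his rival.

**Reasonable** - On an event that one expert rules out and the other does not, the test has a positive chance of naming the latter.

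**Decisive** - Suppose both forecast sequences are fixed in advance, and some test tailored to them finds the correct expert with probability one. Then the given test does so too.

The first two are the axioms of KS. The third is a weak consequence of the second. It is nontrivial because a non-counterfactual test sees only the forecasts that were announced. It cannot know whether they were fixed in advance.

### 1.1. Results

The *window* of a forecast is the set of periods it waits through, including the one it predicts. The *backlog* of a schedule is the largest number of issue dates with forecasts unresolved at the same time. Its *depth* is the height of the largest binary tree of windows in which each parent contains its two disjoint children. In the model of Section 2, and for any $0<\delta<1/2$, we prove the following classification.

| Allowed forecasts | An error-free test can also be | if and only if |
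|---|---|---|
| $(0,1)$ or $[\delta,1-\delta]$ | reasonable | almost all forecasts are one step ahead |
| $(0,1)$ | decisive | the backlog is finite |
| $[\delta,1-\delta]$ | decisive | the depth is finite |

Thus two-day forecasts already make the axioms of KS incompatible. For decisiveness, the arrangement of the windows matters more than their length. Some schedules with unbounded horizons admit a decisive error-free test, while independent geometric horizons almost surely admit none.

In the last two rows we construct an anonymous tail test. It is conclusive when an explicit series diverges, even if the experts adapt to past outcomes. This series also characterizes the forecast sequences that can be told apart. For forecasts in $[\delta,1-\delta]$ we give such a characterization on every schedule.

### 1.2. Related literature

Comparative testing was introduced by Al-Najjar and Weinstein (2008) and Feinberg and Stewart (2008). These papers, like KS, use one-step forecasts. In that setting, singularity is governed by a sum of squared Hellinger distances. This is due to Kakutani (1948) for independent outcomes and to Kabanov, Liptser and Shiryaev (1977) in general. Vovk (2009) gives a game-theoretic version.

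For a fixed horizon $L$, the standard device is to split time into $L$ subsequences of non-overlapping forecasts. Henzi and Ziegel (2022) and Choe and Ramdas (2021) use it to compare forecasters, and Vovk (2025) uses it to prove a law of large numbers. Our tracks generalize this device.

The closest work with unbounded delays is Garrabrant, Soares and Taylor (2016). They compare forecasters along greedily chosen non-overlapping subsequences, and so expose any rival who differs from the correct forecaster by a fixed amount infinitely often. Our results concern the exact boundary of distinguishability, where the disagreement may vanish. We know of no earlier characterization of the schedules on which a single test reaches that boundary.

The proofs borrow garbling (Blackwell, 1953) and the one-time pad (Shannon, 1949). Depth is a version of the Horton–Strahler number of a tree.

## 2. Model

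Outcomes $\omega_t\in\{0,1\}$ are realized in periods $t=1,2,\ldots$, and $g_n$ is the $\sigma$-algebra generated by the first $n$ of them. A *schedule* is a fixed sequence of issue dates with $0\le s(t)<t$ and $s(t)\to\infty$. Both experts forecast $\omega_t$ after observing $\omega_1,\ldots,\omega_{s(t)}$. The window of $t$ is
$$I_t=\{s(t)+1,\ldots,t\},$$
and its length is the *horizon* of $t$. A *chain* is a set of periods with pairwise disjoint windows.

Forecasts lie in a set $\Phi$, which is either $(0,1)$ or $[\delta,1-\delta]$ with $0<\delta<1/2$. Strategies are pure, so past forecasts are functions of past outcomes. A *pair* $f$ of strategies therefore consists of $g_{s(t)}$-measurable forecasts $p_t,q_t\in\Phi$, made by experts 0 and 1 respectively. We call $f(\omega)=(p_t(\omega),q_t(\omega))_{t\ge1}$ the announced *stream*. A stream is identified with the pair that announces it regardless of $\omega$.

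A law $P$ of $\omega$ *fits* expert 0 if
$$P(\omega_t=1\mid g_{s(t)})=p_t\quad\text{a.s. for all }t,$$
and likewise for expert 1 with $q_t$. Let $\mathcal P_i^f$ be the set of laws that fit expert $i$. It contains the *canonical law* $P_i^f$, under which his forecasts are the one-step conditional probabilities. When $s(t)=t-1$ for all $t$, it contains nothing else.

Under any law that fits an expert in a stream, the outcomes along a chain are independent and have the announced probabilities.

We use two classical facts.

**(K)** (Kakutani, 1948.) Let $\pi_k,\pi_k'$ be equivalent probability measures with affinities $\rho_k=\int\sqrt{d\pi_k\,d\pi_k'}$. Their infinite products are equivalent if $\sum_k(1-\rho_k)<\infty$, and mutually singular otherwise.

**(M)** (Williams, 1991, §§12.13–12.14.) Let $Y_k$ be square-integrable martingale differences with conditional variances $v_k$. Almost surely, $\sum_kY_k$ converges if $\sum_kv_k<\infty$, and $\sum_{k\le n}Y_k=o(\sum_{k\le n}v_k)$ otherwise.

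### 2.1. Comparison test

A *test* is a Borel function $T(\omega,p,q)\in\{0,\frac12,1\}$ of the outcomes and the announced stream. It is thus non-counterfactual by definition, and it may depend on the schedule. The value $i\in\{0,1\}$ names expert $i$, and $\frac12$ is inconclusive. We write $T(\cdot,f)$ for $\omega\mapsto T(\omega,f(\omega))$.

A test is *anonymous* if $T(\omega,q,p)=1-T(\omega,p,q)$. It is a *tail test* if changing finitely many outcomes and forecasts never changes its value.

### 2.2. Desired properties

**Definition 1.** $T$ is *error-free* if $P(T(\cdot,f)=1-i)=0$ for all $f$, $i$ and $P\in\mathcal P_i^f$.

**Definition 2.** $T$ is *reasonable* if the following holds for all $f$, $i$ and $P\in\mathcal P_i^f$. Whenever $P(A)>0$ and $A$ is null under every law in $\mathcal P_{1-i}^f$, we have $P(A\cap\{T(\cdot,f)=i\})>0$.

For one-step forecasts these are the definitions of KS.

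**Definition 3.** A pair $f$ is *separated* if some event has probability one under every law in $\mathcal P_0^f$ and probability zero under every law in $\mathcal P_1^f$. A test $T$ is *ideal at* $f$ if $P(T(\cdot,f)=i)=1$ for both $i$ and all $P\in\mathcal P_i^f$. It is *decisive* if it is ideal at every separated stream.

No test is ideal at a pair that is not separated. A reasonable test is ideal at every separated pair, and so is decisive. To see this, let $A$ be the separating event and apply Definition 2 to $A\cap\{T\ne0\}$ and $A^c\cap\{T\neq1\}$.

### 2.3. Backlog and depth

**Definition 4.** The *backlog* of a schedule is $\sup_n\#\{s(t):n\in I_t\}$.

**Definition 5.** Every period has rank at least 0. A period has rank at least $k+1$ if its window contains two disjoint windows of periods of rank at least $k$. The *depth* is the supremum of the ranks.

Each rank is finite, since a window of rank $k$ has length at least $2^k$. A window of rank $k$ also starts a nested sequence of $k+1$ windows with distinct issue dates. Hence finite backlog implies finite depth.

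## 3. Reasonable tests

Recall that the derivative test $\mathcal D$ multiplies the probabilities that each expert assigned to the realized outcomes. It names expert $i$ if the ratio of his rival's product to his own tends to zero. Below, $\oplus$ denotes addition modulo 2.

**Theorem 1.** *For either choice of $\Phi$, the following are equivalent:*

*(a) some error-free test is reasonable;*

*(b) some error-free test is ideal at every separated pair;*

*(c) $s(t)=t-1$ for all but finitely many $t$.*

*Proof.* We have seen that (a) implies (b).

**Part 1 - (c) implies (a).** Every $P\in\mathcal P_i^f$ has the same one-step conditional probabilities as $P_i^f$ from some date on, and $P_i^f$ charges every cylinder. Hence $P\ll P_i^f$.

By Theorem 1 of KS, $\mathcal D$ is error-free and reasonable with respect to the canonical laws. By absolute continuity it is error-free in the sense of Definition 1. If $A$ is null under $P_{1-i}^f$, then $A\cap\{\mathcal D\ne i\}$ is null under $P_i^f$, and hence under $P$. So $\mathcal D$ is reasonable.

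**Part 2 - (b) implies (c).** Suppose that (c) fails and that $T$ satisfies (b). Put $t_0=0$. Choose $t_1<t_2<\cdots$ such that, with $u_k=t_k-1$,
$$s(t_k)<u_k\qquad\text{and}\qquad s(t_k),\,s(u_k)\ge t_{k-1}.$$
Fix $c>0$ with $\frac12+c\in\Phi$. Let $f$ be the stream in which all forecasts equal $\frac12$, except that $q_{t_k}=\frac12+\frac ck$.

For $r\in\{0,1\}^{\mathbb N}$, say that a *mismatch* occurs at $k$ if $\omega_{t_k}\neq\omega_{u_k}\oplus r_k$. Let $f^r$ agree with $f$, except that $q_{t_k}=\frac12+c$ if there was a mismatch at some $j<k$.

The pair $f^r$ is separated. Indeed, under a law $Q$ that fits expert 1,
$$E_Q[\omega_{t_k}-(\omega_{u_k}\oplus r_k)\mid g_{t_{k-1}}]\ge c/k.$$
A mismatch at $k$ therefore has conditional probability at least $c/k$, and some mismatch occurs almost surely. By (M), the averages of the $\omega_{t_k}$ then tend to $\frac12+c$. Under a law that fits expert 0 they tend to $\frac12$.

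Let $P_r$ set $\omega_{t_k}=\omega_{u_k}\oplus r_k$ and make all other outcomes independent fair coins. This law fits expert 0, because $s(t_k)<u_k$. Under $P_r$ there is no mismatch, so $f^r$ announces the stream $f$. As $T$ is ideal at $f^r$,
$$P_r(T(\cdot,f)=0)=1\quad\text{for every }r.$$
Averaging $P_r$ over uniform $r$ gives the fair-coin law, which is equivalent to $P_1^f$ by (K). Hence $P_1^f(T(\cdot,f)=0)=1$, and $T$ is not error-free. ∎

## 4. The block test

We now construct a decisive test. The first step is to organize the schedule. A *block* is a finite nonempty set of periods whose windows share a period. A *track* is a finite or infinite sequence of blocks $B_1,B_2,\ldots$ such that $s(t)\ge\max B_k$ for all $t\in B_{k+1}$. A *batch* is a nonempty set of the form $\{t:s(t)=n\}$. Every batch is a block.

**Lemma 1.** *If the backlog is finite, the batches can be arranged in finitely many tracks. If the depth is finite, the periods can be partitioned into blocks that are arranged in finitely many tracks.*

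The proofs of Lemmas 1–3 are in the Appendix. Throughout this section we assume one of two cases.

- **Case I.** The backlog is finite, $\Phi=(0,1)$, and the blocks are the batches.
- **Case II.** The depth is finite, $\Phi=[\delta,1-\delta]$, and the blocks are given by Lemma 1.

For a stream, put
$$\mu_t=\min\{p_t+q_t,\,2-p_t-q_t\},\qquad \theta_t=\frac{q_t-p_t}{\mu_t},\qquad d_t=\mu_t\theta_t^2 .$$
Then $|\theta_t|<1$, and $d_t$ is within constant factors of the squared Hellinger distance between the two forecasts.

Period $t$ has *scale* $j\geq 0$ if $2^{-j-1}<\mu_t\le2^{-j}$. Let $m_j(B)$ be the largest $d_t$ among the periods of scale $j$ in $B$, or 0 if there are none. Define
$$M_B=\sum_jm_j(B),\qquad\Delta=\sum_BM_B .$$
Thus each block counts only its largest disagreement at each scale.

The tester must select forecasts when they are issued, before she knows which disagreement will be the largest. If $d_t>0$, say that $t$ has *level* $\ell$ when $2^{-\ell-1}<d_t\le2^{-\ell}$. Order each block by issue date, breaking ties by $t$, and *retain* the first period of each combination of scale and level. Whether $t$ is retained is determined by $g_{s(t)}$. Summing over the retained periods of $B$, put
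$$X_B=\sum\theta_t(\omega_t-p_t),\qquad D_B=\sum\theta_t(q_t-p_t)=\sum d_t .$$

**Lemma 2.** *We have $M_B/2\le D_B\le4M_B\le8$. Moreover, there is a constant $C$, depending only on $\Phi$, such that for every pair $f$, every $P\in\mathcal P_0^f$ and every $n\le\min_{t\in B}s(t)$,*
$$E_P[X_B\mid g_n]=0,\qquad E_P[X_B^2\mid g_n]\le C\,E_P[D_B\mid g_n].$$

The next lemma shows that a single weak signal can account for all the disagreements of one scale in a block.

**Lemma 3.** *Fix a stream, a block $B$ and a scale $j$ occurring in $B$. There is a finite-valued signal with two equivalent laws, of affinity at least $1-2m_j(B)$, with the following property. For each $t\in B$ of scale $j$, some randomized binary function of the signal equals 1 with probability $p_t$ under the first law and with probability $q_t$ under the second.*

Let
$$R_n=\frac{\sum_{\max B\le n}X_B}{\sum_{\max B\le n}D_B}$$
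whenever the denominator is positive. The *block test* is
$$T^*(\omega,p,q)=\begin{cases}0,&\Delta=\infty\text{ and }R_n\to0,\\ 1,&\Delta=\infty\text{ and }R_n\to1,\\ \frac12,&\text{otherwise.}\end{cases}$$

### 4.1. $T^*$ is error-free and decisive

**Theorem 2.** *In Cases I and II:*

*(a) $T^*$ is an anonymous, error-free tail test. For every pair $f$ and every $P\in\mathcal P_i^f$, it names expert $i$ $P$-almost surely on $\{\Delta=\infty\}$.*

*(b) A stream is separated if and only if $\Delta=\infty$. If $\Delta<\infty$, the two experts are fitted by equivalent laws.*

*In particular, $T^*$ is decisive.*

*Proof.* **Part 1 - proof of (a).** Exchanging the experts preserves $\Delta$ and $D_B$, and replaces $X_B$ by $D_B-X_B$. So $T^*$ is anonymous. A finite change in the data affects finitely many blocks, and $\Delta=\infty$ if and only if $\sum_BD_B=\infty$. So $T^*$ is a tail test.

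By anonymity it remains to consider $P\in\mathcal P_0^f$. Fix an infinite track $B_1,B_2,\ldots$. Put $\mathcal G_0=g_0$, $\mathcal G_k=g_{\max B_k}$ and $\bar D_k=E_P[D_{B_k}\mid\mathcal G_{k-1}]$.

By Lemma 2, both $X_{B_k}$ and $D_{B_k}-\bar D_k$ are martingale differences with conditional variances at most a constant times $\bar D_k$. Apply (M) to each. Almost surely, if $\sum_k\bar D_k<\infty$, then $\sum_kX_{B_k}$ and $\sum_kD_{B_k}$ converge. Otherwise,
$$\sum_{k\le n}D_{B_k}\sim\sum_{k\le n}\bar D_k\qquad\text{and}\qquad\sum_{k\le n}X_{B_k}=o\Big(\sum_{k\le n}D_{B_k}\Big).$$
Adding over the finitely many tracks gives $R_n\to0$ almost surely on $\{\Delta=\infty\}$. On the complementary event the test is inconclusive. This proves (a).

**Part 2 - proof of (b).** If $\Delta=\infty$, then $\{T^*=0\}$ is a separating event by (a).

Suppose $\Delta<\infty$. For each block and each scale occurring in it, draw an independent signal as in Lemma 3. Generate each outcome from its signal, using independent randomization. Let $P$ and $Q$ be the laws of $\omega$ obtained from the first and second signal laws. They are equivalent by (K), since $\sum_{B,j}2m_j(B)<\infty$.

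If $t\in B$, every member of $B$ exceeds $s(t)$, because the windows of $B$ share a period. Hence $\omega_t$ is independent of $g_{s(t)}$ under both laws. So $P$ fits expert 0 and $Q$ fits expert 1, and the stream is not separated. ∎

Part (a) gives more than decisiveness. The block test finds the correct expert almost surely whenever the announced stream is separated, however that stream was produced.

## 5. Separated streams on an arbitrary schedule

For forecasts bounded away from 0 and 1, separation has a simple description at any depth.

**Theorem 3.** *On any schedule, a stream with forecasts in $[\delta,1-\delta]$ is separated if and only if $\sum_{t\in C}(p_t-q_t)^2=\infty$ for some chain $C$.*

*Proof.* $\Longleftarrow$ Each expert's forecasts determine the law of $(\omega_t)_{t\in C}$. These two laws are mutually singular by (K).

$\Longrightarrow$ Suppose that the sum is finite on every chain. Let $F$ be the standard normal distribution function and put $z_t=F^{-1}(q_t)-F^{-1}(p_t)$. Since $F^{-1}$ is Lipschitz on $[\delta,1-\delta]$, the sum $\sum z_t^2$ is also finite on every chain.

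Let $V_n$ be the largest value of $\sum z_t^2$ over chains in $\{1,\ldots,n\}$, with $V_0=0$. Then $V_n$ is nondecreasing and
$$V_t\ge V_{s(t)}+z_t^2. \tag{1}$$
Moreover $V=\sup_nV_n$ is finite. Otherwise, since only finitely many windows start before any given date, we could concatenate infinitely many finite chains, each with sum at least 1.

Let $W$ be a Brownian motion on $[0,V]$ with drift either 0 or 1. The two laws of $W$ are equivalent by the Cameron–Martin theorem. If $z_t=0$, let $\omega_t$ be an independent coin with probability $p_t$. Otherwise set $\omega_t=1$ exactly when
$$\frac{W(V_{s(t)}+z_t^2)-W(V_{s(t)})}{z_t}+F^{-1}(p_t)>0 .$$
The fraction is normal with variance 1, and its mean is 0 or $z_t$ according to the drift. So the event has probability $p_t$ under drift 0 and $q_t$ under drift 1.

By (1), the outcomes up to date $s(t)$ use $W$ only on $[0,V_{s(t)}]$. Hence $\omega_t$ is independent of $g_{s(t)}$. We have found equivalent laws that fit the two experts. ∎

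## 6. When no error-free test is decisive

Every separated stream has a test tailored to it. We now show that outside Cases I and II no single error-free test serves them all. The next lemma gives the reason: a test cannot distinguish a stream that reacts to public coins from a stream drawn at random in advance.

**Lemma 4.** *Let $U$ be a set of periods and put $r=(\omega_u)_{u\in U}$. Let $f$ be a pair whose forecasts are functions of $r$, with $p_u=q_u=\frac12$ for $u\in U$. Suppose there are laws $P$ and $Q$, not mutually singular, such that:*

*(i) $Q$ fits expert 1;*

*(ii) $P(\omega_t=1\mid g_{s(t)},r)=p_t$ for every $t\notin U$;*

*(iii) the stream $f(\omega)$ is separated for $P$-almost every $\omega$.*

*Then no test is both error-free and decisive.*

*Proof.* Suppose $T$ is such a test. Let $\kappa$ be a binary sequence that is zero outside $U$ and consists of independent fair coins on $U$. Denote its law by $\lambda$, and put
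$$A=\{(\omega,\kappa):T(\omega\oplus\kappa,f(\omega))=0\}.$$

Fix $\kappa$ and consider the pure pair $f^\kappa(\omega)=f(\omega\oplus\kappa)$. If $\omega$ has law $Q$, then the law of $\omega\oplus\kappa$ fits expert 1 in $f^\kappa$, since only outcomes with forecast $\frac12$ are flipped. At $\omega\oplus\kappa$ this pair announces $f(\omega)$. As $T$ is error-free, the $\kappa$-section of $A$ is $Q$-null.

Next, draw $(\omega,\kappa)$ from $P\otimes\lambda$ and condition on $r$. The stream is now constant and, for almost every $r$, separated. The coordinates of $\omega\oplus\kappa$ in $U$ are independent fair coins, independent of its other coordinates. Together with (ii), this shows that the conditional law of $\omega\oplus\kappa$ fits expert 0 in the constant stream. As $T$ is decisive, $(P\otimes\lambda)(A)=1$.

By Fubini's theorem, some section of $A$ has $P$-probability one and $Q$-probability zero. This is a contradiction. ∎

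We also need an estimate for majority votes, proved in the Appendix.

**Lemma 5.** *Let $S$ be a sum of $N\geq 0$ independent $\pm1$ variables with mean $\epsilon\in(0,1)$, where $N\epsilon^2\le\gamma\le\frac12$. Then, with $\operatorname{sign}(0)=0$,*
$$\epsilon\sqrt{N/12}\le E\operatorname{sign}(S)\le\sqrt{e^\gamma-1}.$$

**Theorem 4.** *No test is both error-free and decisive if either*

*(a) $\Phi=(0,1)$ and the backlog is infinite, or*

*(b) $\Phi=[\delta,1-\delta]$ and the depth is infinite.*

*Proof.* In each case we verify the hypotheses of Lemma 4. We repeatedly use the fact that a sum of independent, nonnegative, uniformly bounded variables diverges almost surely if the sum of their means diverges.

**Part 1 - infinite backlog.** Choose a sequence $(J_k)_{k\ge1}$ in which each $J\ge1$ occurs $\lceil2^J/J^2\rceil$ times. Then
$$\sum_k2^{-J_k}<\infty,\qquad\sum_kJ_k2^{-J_k}=\infty. \tag{2}$$

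We build consecutive stages. For stage $k$ write $J=J_k$ and $\eta=2^{-k}$. Since the backlog is infinite, there are periods $t_1,\ldots,t_{J+1}$, with windows lying after all earlier stages, such that
$$s(t_1)<\cdots<s(t_{J+1})<\min_it_i .$$
The *coins* of the stage are the periods $u_i=s(t_{i+1})$, $1\le i\le J$, and $U$ consists of the coins of all stages. For $i\le J$, call $t_i$ *live* if $\omega_{u_1}=\cdots=\omega_{u_{i-1}}=1$. This is determined at date $s(t_i)$. In a live period set
$$p_{t_i}=\eta,\qquad q_{t_i}=\eta+(1-\eta)2^{i-1-J}.$$
All other forecasts are $\frac12$.

Under $P$, the coins are independent and fair. Given the coins, the other outcomes are independent with probabilities $p_t$. Thus (ii) holds.

To obtain $Q$, modify a draw from $P$ as follows. In each stage whose coins all equal 1, overwrite $\omega_{t_1},\ldots,\omega_{t_J}$ by 1. At date $s(t_i)$, none of these outcomes has been seen, and $J-i+1$ coins of the stage remain. The conditional probability of overwriting is therefore $2^{i-1-J}$ if $t_i$ is live, and 0 otherwise. This gives (i).

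By (2), with positive probability nothing is overwritten. So $P$ and $Q$ are not mutually singular.

Let $\tau_k$ be the live period of stage $k$ with the largest index $i$. It equals $t_i$ with probability at least $2^{-i}$, so
$$E\,q_{\tau_k}\ge\sum_{i=1}^{J}2^{-i}\,2^{i-1-J}=J2^{-J-1}.$$
By (2), $\sum_kq_{\tau_k}=\infty$ almost surely, whereas $\sum_kp_{\tau_k}<\infty$.

Fix such a stream. The periods $\tau_k$ form a chain, so by the Borel–Cantelli lemmas the event that $\omega_{\tau_k}=1$ only finitely often separates it. This gives (iii).

**Part 2 - infinite depth.**

*Trees.* The window of a period $v$ of rank at least $k+3$ contains eight disjoint windows of rank at least $k$. Take the last period of the leftmost one as the *coin* $u(v)$. Take the periods of the next four as the *children* of $v$. Then
$$s(v)<u(v)\le s(w)<w<v\qquad\text{for every child }w .$$
Iterating from a period of rank at least $3K$ gives a complete 4-ary tree of height $K$, with leaves at height 0 and one coin for each internal node. All its nodes and coins are distinct periods. Nodes that are not descendants of one another have disjoint windows.

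Periods of arbitrarily large rank have arbitrarily late issue dates. We may therefore choose, for every $K\ge1$, $2^K$ trees of height $K$, with all root windows disjoint. Let $U$ be the set of their coins.

Fix $\gamma\in(0,\frac12]$ with $\sqrt{e^\gamma-1}\le1-2\delta$. In a tree of height $K$ put
$$\epsilon^2=\gamma\,4^{-K}K^{-2}.$$

Roots are *live*. The children of a live node $v$ are live if $\omega_{u(v)}=1$, and no other nodes are live. Whether $v$ is live is determined at date $s(v)$.

*Laws.* Under both $P$ and $Q$ the coins are independent and fair. Given the coins, draw independent signs $\zeta_t=\pm1$ for $t\notin U$. They all have mean 0, except that under $Q$ the signs at live leaves have mean $\epsilon$.

At a live internal node $v$, let $2\omega_v-1$ be the sign of the sum of $\zeta_w$ over the live leaves $w$ below $v$, provided that this sum is nonzero. In all other cases with $t\notin U$, let $2\omega_t-1=\zeta_t$.

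A tree of height $K$ has $2^K$ live leaves on average. The expected sum of $\epsilon^2$ over all live leaves is therefore
$$\sum_K2^K\cdot2^K\cdot\gamma4^{-K}K^{-2}<\infty .$$
Applying (K) conditionally on the coins shows that $P$ and $Q$ are equivalent.

*Forecasts.* Let $p_t=\frac12$ for all $t$. Given the coins, $2\omega_t-1$ is an odd function of the signs in $I_t$, for each $t\notin U$. The outcomes up to date $s(t)$ do not use those signs. This gives (ii).

For a live node $v$ of height $h$, let $\beta_h=E_Q[2\omega_v-1\mid g_{s(v)}]$. All coins and signs in the subtree of $v$ lie in $I_v$. So $\beta_h$ is a constant that depends only on $h$ and $\epsilon$. Set $q_v=(1+\beta_h)/2$ at live nodes and $q_t=\frac12$ elsewhere. This gives (i). At most $4^K$ leaves enter any sum, so Lemma 5 gives $0\le\beta_h\le1-2\delta$. Hence $q_t\in\Phi$.

Let $N_h$ be the number of live leaves below a live node of height $h$, with $N_0=1$. It is 0 with probability $\frac12$, and otherwise it is a sum of four independent copies of $N_{h-1}$. Thus $EN_h=2^h$ and
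$$EN_h^2=2EN_{h-1}^2+6\cdot4^{h-1}\le3\cdot4^h$$
by induction. For a nonnegative variable $Y$, Hölder's inequality gives
$$E\sqrt Y\ge(EY)^{3/2}(EY^2)^{-1/2}. \tag{3}$$
So $E\sqrt{N_h}\ge2^{h/2}/\sqrt3$, and Lemma 5 yields
$$\beta_h\ge\epsilon\,2^{h/2}/6. \tag{4}$$

*Separation.* Call a live internal node *terminal* if its coin is 0. No terminal node lies below another, so the terminal nodes of all the trees form a chain.

For a tree of height $K$, let $Z$ be the sum of $\epsilon^22^{h}$ over its terminal nodes, where $h$ is the height of the node. These nodes have disjoint sets of leaves, so $Z\le\epsilon^24^K\le\gamma$. The expected number of terminal nodes at height $h$ is $2^{K-h}/2$. Hence
$$EZ=K2^{K-1}\epsilon^2 .$$
Summing over all trees gives $\frac\gamma2\sum_KK^{-1}=\infty$, so the sum of the variables $Z$ diverges almost surely. By (4), the sum of $(q_v-p_v)^2$ over the terminal nodes diverges almost surely. Theorem 3 now gives (iii). ∎

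Theorems 2 and 4 together complete the classification.

**Corollary 1.** *For $\Phi=(0,1)$, an error-free decisive test exists if and only if the backlog is finite. For $\Phi=[\delta,1-\delta]$, one exists if and only if the depth is finite.*

**Example 1.** Split time into consecutive intervals of arbitrary finite lengths, and forecast each interval just before it begins. The backlog is 1, so an error-free decisive test exists even if the horizons are unbounded.

**Example 2.** Let $s(t)=t-\lceil\sqrt t\,\rceil$. The backlog is infinite. Since $s$ is nondecreasing, no window contains two disjoint windows, so the depth is 0. An error-free decisive test exists for forecasts in $[\delta,1-\delta]$, for every $\delta$, but not for forecasts in $(0,1)$.

**Example 3.** Fix a schedule by drawing independent geometric horizons with a common mean greater than 1, truncated so that $s(t)\ge0$. Almost surely $s(t)\to\infty$ and every finite pattern of horizons occurs. The depth is then infinite, and no error-free test is decisive for either choice of $\Phi$.

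## 7. Existing tests

The block test is needed because the derivative test can fail when horizons are unbounded.

**Claim 1.** *If the horizons are bounded, $\mathcal D$ is error-free and decisive. For $\Phi=(0,1)$ there is a schedule with backlog 1 on which $\mathcal D$ errs with probability one, for some stream and some fitting law.*

*Proof.* Suppose the horizons are at most $L$. Then each residue class modulo $L$ is a chain. Under a law that fits expert 0, the likelihood ratio of expert 1 to expert 0 along each class is a nonnegative martingale, and so has a finite limit. Hence $\mathcal D\ne1$ almost surely.

For a separated stream, Theorem 2 gives $\sum_td_t=\infty$. By (K), the limit is then zero on some class, so $\mathcal D=0$ almost surely. The argument for expert 1 is symmetric.

For the second assertion take Example 1, with the $k$-th interval of length $2^k$. On that interval let $p_t=1-2^{-k}$ and $q_t=1-2^{-k-1}$. Independently across intervals, let all its outcomes be 1 with probability $1-2^{-k}$, and all be 0 otherwise. This law fits expert 0.

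Almost surely the outcomes are eventually all 1. From then on the likelihood ratio increases, by a factor of at least $(1+2^{-k-1})^{2^k}\ge\frac32$ over the $k$-th interval. So $\mathcal D$ names expert 1. ∎

## 8. Summary

We determined which forecasting schedules allow two experts to be compared without error. Reasonableness requires forecasts that are eventually one step ahead. Decisiveness requires finite backlog, or only finite depth when forecasts are bounded away from 0 and 1. In those cases the block test attains it. Unlike KS, we make no uniqueness claim. It would be natural to study next the case of several forecasts per outcome, and to characterize the separated streams in $(0,1)$ when the backlog is infinite.

## Appendix. Missing proofs

**Proof of Lemma 1.** Suppose the backlog is $b<\infty$. Associate with each batch its longest window, and process the batches in order of issue date. If an earlier batch's window meets that of the batch issued at $n$, it contains $n+1$. There are at most $b-1$ such batches. Greedy coloring with $b$ colors therefore produces at most $b$ tracks.

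Suppose now that the depth is finite. It suffices to arrange the set $G$ of periods of one exact rank in three tracks. No window of $G$ contains two disjoint windows of $G$. Put $n_0=0$ and, for as long as the minimum exists, define
$$n_k=\min\{t\in G:s(t)\ge n_{k-1}\},\qquad B_k=\{t\in G:n_{k-1}\le s(t)<n_k\}.$$
These sets are finite and partition $G$. Every $t\in B_k$ satisfies $s(t)<n_k\le t$, so $B_k$ is a block.

If $n_{k+2}$ exists, every $t\in B_k$ satisfies $t<n_{k+2}$. Otherwise $I_t$ would contain the disjoint windows of $n_{k+1}$ and $n_{k+2}$. The periods of $B_{k+3}$ have issue dates at least $n_{k+2}$. So the residue classes of $k$ modulo 3 give three tracks. ∎

In the next two proofs, let $e_t=\omega_t$ if $p_t+q_t\le1$ and $e_t=1-\omega_t$ otherwise. Let $p_t'$ and $q_t'$ be the probabilities that the experts assign to $e_t=1$. Then $p_t'+q_t'=\mu_t$ and $|q_t'-p_t'|=\mu_t|\theta_t|$.

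**Proof of Lemma 2.** Write $m_j=m_j(B)$. Suppose $m_j>0$, and let $\ell$ be its level. Among the periods of scale $j$, we retain one of level $\ell$, at most one of each higher level, and none of lower level. Summing geometric series over these retained periods gives
$$\tfrac12m_j\le\sum d_t\le4m_j,\qquad\sum\sqrt{d_t}\le5\sqrt{m_j}. \tag{A.1}$$
Since $m_j\le2^{-j}$, the first assertion follows.

The coefficient of $\omega_t-p_t$ in $X_B$ is $g_{s(t)}$-measurable. Hence $E_P[X_B\mid g_n]=0$. For the second moment, recall that $|\theta_t|=\sqrt{d_t/\mu_t}$.

In Case II we have $\mu_t\ge2\delta$, so at most $1+\log_2(1/\delta)$ scales occur. By (A.1) and the Cauchy–Schwarz inequality,
$$X_B^2\le\frac{25}{2\delta}\Big(\sum_j\sqrt{m_j}\Big)^2\le CD_B$$
on every path.

In Case I, condition on the history at the common issue date of $B$. All forecasts in $B$ are then known, and
$$|\operatorname{Cov}(\omega_t,\omega_{t'})|=|\operatorname{Cov}(e_t,e_{t'})|\le\min\{\mu_t,\mu_{t'}\}.$$
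If $t$ and $t'$ have scales $j$ and $j'$, then $\min\{\mu_t,\mu_{t'}\}/\sqrt{\mu_t\mu_{t'}}\le\sqrt2\cdot2^{-|j-j'|/2}$. By (A.1), the conditional second moment of $X_B$ is at most
$$25\sqrt2\sum_{j,j'}2^{-|j-j'|/2}\sqrt{m_jm_{j'}}\le C'\sum_jm_j\le2C'D_B$$
for an absolute constant $C'$. Here we used $\sqrt{m_jm_{j'}}\le(m_j+m_{j'})/2$. Taking expectations given $g_n$ completes the proof. ∎

**Proof of Lemma 3.** Put $\mu=2^{-j}$, and let $\theta<1$ be the largest $|\theta_t|$ among the periods of scale $j$ in $B$. If $\theta=0$, a constant signal suffices. Otherwise let $Z\in\{-1,0,1\}$ equal 0 with probability $1-\mu$ under both laws. Let it equal $\pm1$ with probability $\mu(1\mp\theta)/2$ under the first law and $\mu(1\pm\theta)/2$ under the second.

The two laws are equivalent. Their affinity is
$$1-\mu+\mu\sqrt{1-\theta^2}\ge1-\mu\theta^2\ge1-2m_j(B),$$
because $\mu<2\mu_t$ for the period $t$ that attains $\theta$.

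Given $Z$, set $e_t=1$ with probability
$$\frac1{2\mu}\Big(\mu_t|Z|+\frac{q_t'-p_t'}{\theta}\,Z\Big).$$
This number lies in $[0,1]$, since $|q_t'-p_t'|/\theta\le\mu_t\le\mu$. We have $E|Z|=\mu$, and $EZ$ equals $-\mu\theta$ under the first law and $\mu\theta$ under the second. So $e_t=1$ has probability $p_t'$ and $q_t'$ respectively. ∎

**Proof of Lemma 5.** The case $N=0$ is trivial. Let $E_0$ denote expectation under fair signs, and put $a=\operatorname{artanh}\epsilon\ge\epsilon$. The likelihood ratio of the biased signs to fair signs is $\Lambda=(1-\epsilon^2)^{N/2}e^{aS}$. By symmetry,
$$E\operatorname{sign}(S)=(1-\epsilon^2)^{N/2}E_0\sinh(a|S|)\ge(1-N\epsilon^2)\,\epsilon\,E_0|S| .$$
Since $E_0S^2=N$ and $E_0S^4\le3N^2$, inequality (3) with $Y=S^2$ gives $E_0|S|\ge\sqrt{N/3}$. This proves the lower bound. For the upper bound,
$$E\operatorname{sign}(S)=E_0[(\Lambda-1)\operatorname{sign}(S)]\le\sqrt{E_0\Lambda^2-1}=\sqrt{(1+\epsilon^2)^N-1}\le\sqrt{e^\gamma-1}.\qquad∎$$
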